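# On Integral Theorems and their Almost Everywhere Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the sine in the Fourier integral theorem by another cyclic function gives a new integral theorem. We ask whether the new theorem can recover a density where Fourier's cannot, or recover it faster. In one dimension this can happen only on a null set. For every cyclic function with square integrable kernel, every integrable function and every monotone rate, the Fourier integral attains that rate at almost every point where the cyclic integral does. For bounded symmetric kernels, the converse holds if and only if the cyclic function has an absolutely convergent Fourier series. In two or more dimensions both conclusions fail. In particular, there are densities for which the Haar wavelet or spline integral theorem holds almost everywhere, while the Fourier integral diverges almost everywhere.

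## 1 Introduction

The Fourier integral theorem seeks to recover an integrable function $m:\mathbb R^d\to\mathbb R$ as the limit, when $R\to\infty$, of
$$
m_R(y)=\frac1{\pi^d}\int_{\mathbb R^d}\prod_{j=1}^d\frac{\sin(R(y_j-x_j))}{y_j-x_j}\,m(x)\,dx .
$$
Ho and Walker (2021) replace $\sin(x)/\pi$ by a cyclic, that is $2\pi$-periodic, function $\phi$ satisfying
$$
\int_0^{2\pi}\phi(x)\,dx=0,\qquad \lim_{A\to\infty}\int_{-A}^{A}\frac{\phi(x)}x\,dx=1, \tag{1}
$$
and consider
$$
m_{R,\phi}(y)=\int_{\mathbb R^d}\prod_{j=1}^d\frac{\phi(R(y_j-x_j))}{y_j-x_j}\,m(x)\,dx. \tag{2}
$$
When $m$ is a density, (2) has a Monte Carlo estimator, whose bias for $m(y)$ is $m_{R,\phi}(y)-m(y)$. Under smoothness assumptions, Ho and Walker give a bias bound of the same order for all $\phi$, and they then compare cyclic functions by variance.

A common upper bound does not compare the biases themselves. For an illustration, take $m(x)=\frac12e^{-|x|}$ and $\phi(x)=(2\sin 2x-\sin x)/\pi$. Since $m_R(0)=\pi^{-1}\arctan R$, we have
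$$
m_R(0)-m(0)\sim-\frac1{\pi R},\qquad m_{R,\phi}(0)-m(0)=O(R^{-3}).
$$
So a cyclic function can beat the sine at a point. Our question is whether it can do so on a set of positive measure. We show that it never can when $d=1$, and that the Haar wavelet and spline functions of Ho and Walker can when $d\ge2$.

The theory of almost everywhere convergence mostly concerns classes of functions. For the sine, convergence holds in $L^p$, $1<p<\infty$ (Carleson, 1966; Hunt, 1968), and a recent preprint announces it in $L\log L$ (OpenAI, 2026). It fails in $L^1$ (Kolmogorov, 1923); see Gabdullin (2026) for recent divergence results. These theorems do not compare two kernels on the same function, and our three theorems do not use them. Comparison at a single point belongs to Mercerian theory (Pitt, 1938). It requires a Mellin transform to have no zeros, and such a zero is what produces the example above.

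The closest work we know is that of Kuttner (1935), Plessner (1935) and Marcinkiewicz and Zygmund (1936): if a trigonometric series converges on a set, then its conjugate converges almost everywhere on that set. Ash (1967) proves a result of the same type for generalized Riemann derivatives, which involve finitely many translates. From this literature we take the idea of translating by $O(1/R)$ at a point of density. Here there are infinitely many harmonics, their coefficients are only square summable, and the rate is arbitrary. In two dimensions, Ash and Gluck (1975) show that the theorem on conjugates fails; see also Peterson and Welland (1975). Our multivariate result is in that spirit, but it compares two methods which both recover smooth functions.

The paper is arranged as follows. Section 2 treats one dimension and Section 3 higher dimensions. Section 4 contains a discussion, and the longer proofs are in the Appendix.

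## 2 Univariate Integral Theorems

We describe the Fourier transform of a cyclic kernel in Section 2.1. We show that the sine cannot be improved in Section 2.2, and identify the functions which match it in Section 2.3.

### 2.1 Cyclic functions revisited

**Definition 1.** A real measurable cyclic function $\phi$ is *admissible* if it satisfies (1) and its kernel $K(x)=\phi(x)/x$ belongs to $L^2(\mathbb R)$. It is *regular* if, in addition, $\phi$ is odd and $K$ is bounded.

The condition $K\in L^2$ says exactly that the variance criterion $\int(\phi(x)/x)^2dx$ of Ho and Walker is finite.

Write $\widehat g(\xi)=\int g(x)e^{-i\xi x}dx$, let $\check g$ be the inverse transform, and put $\kappa=\widehat K$. Transforming $xK(x)=\phi(x)$ gives
$$
\kappa'=-\sum_{k\in\mathbb Z}b_k\delta_k,\qquad b_k=i\int_0^{2\pi}\phi(x)e^{-ikx}dx .
$$
Hence $\kappa$ is a square integrable step function with jumps at the integers. It is constant on $(-1,1)$ because $b_0=0$. The constant is $1$, as one sees by letting $s\downarrow0$ in $\int K(x)e^{-sx^2}dx$ and using (1) and Parseval's formula.

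Let $q$ be the smallest $k\ge1$ with $b_k\ne0$. For odd $\phi$, the $b_k$ are real, $b_{-k}=-b_k$, and $\phi\sim\pi^{-1}\sum_{k\ge1}b_k\sin kx$.

### 2.2 Optimality of the sine

**Theorem 1.** *Let $d=1$ and let $\phi$ be admissible. There is a constant $C_\phi$ such that, for every $m\in L^1(\mathbb R)$ and every non-increasing $\varepsilon:(0,\infty)\to(0,\infty)$,*
$$
\limsup_{R\to\infty}\frac{|m_{qR}(y)-m(y)|}{\varepsilon(R)}\le C_\phi\limsup_{R\to\infty}\frac{|m_{R,\phi}(y)-m(y)|}{\varepsilon(R)}\quad\text{for almost every }y. \tag{3}
$$

On the right we ignore null sets of $R$, on which (2) may be undefined if $\phi$ is unbounded. The factor $q$ only matches the bandwidths, as the case $\phi(x)=\sin(qx)/\pi$ shows. The rate may be constant, logarithmic, polynomial or exponential.

The proof is in the Appendix, and its main idea is as follows. Formally, $m_{R,\phi}=\sum_{k\ge1}b_km_{kR}$ for odd $\phi$, and at a single point these terms may cancel. Moving $y$ to $y+t/R$ multiplies the contribution of frequencies near $kR$ by about $e^{ikt}$, so integration in $t$ can isolate the term $k=q$. We only control those $t$ for which $y+t/R$ lies in a given set. At a point of density the remaining $t$ have small measure, and Plancherel's theorem bounds their contribution by a small multiple of the quantity being estimated. This helps only if that quantity is finite, which we arrange by also averaging in $R$.

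Taking $\varepsilon\equiv1$ gives the following consequence.

**Corollary 1.** *For admissible $\phi$ and $m\in L^1(\mathbb R)$, we have $m_R(y)\to m(y)$ at almost every $y$ where $m_{R,\phi}(y)\to m(y)$. If $\limsup_R|m_R|=\infty$ almost everywhere, as in Kolmogorov's example, then $\limsup_R|m_{R,\phi}|=\infty$ almost everywhere for every admissible $\phi$.*

Theorem 1 also has a statistical reading. Since $\kappa=1$ on $(-q,q)$, we have $\int K^2\ge q/\pi$, which is the value for $\sin(qx)/\pi$. Thus passing from $\phi$ at bandwidth parameter $R$ to the sine at $qR$ does not increase the variance criterion, and almost everywhere it retains any given order of bias.

### 2.3 Equivalent integral theorems

**Theorem 2.** *Let $d=1$ and let $\phi$ be regular.*

*(i) If $\sum_{k\ge1}|b_k|<\infty$, then for every $m\in L^1(\mathbb R)$, every $y$ and every $R>0$,*
$$
|m_{R,\phi}(y)-m(y)|\le\Big(\sum_{k\ge1}|b_k|\Big)\sup_{R'\ge qR}|m_{R'}(y)-m(y)| .
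$$
*Hence the two upper limits in (3) are comparable almost everywhere.*

*(ii) If $\sum_{k\ge1}|b_k|=\infty$, there is a probability density $m$ such that, almost everywhere on $\mathbb R$, $m_R\to m$ and $\limsup_R|m_{R,\phi}|=\infty$.*

Part (ii) is proved in the Appendix. Part (i) is elementary.

*Proof of (i).* For $0<s<1$ let $\phi_s(x)=\pi^{-1}\sum_{k\ge1}b_ks^k\sin kx$. The Poisson kernel for odd functions is positive on $(0,\pi)^2$, and $|\phi(x)|\le Cx$ on $(0,\pi)$. Comparison with the Abel mean of the function $x$ gives $|\phi_s(x)|\le2C\arg(1+se^{ix})\le Cx$ there. Hence $|\phi_s(x)|\le C|x|$ on $\mathbb R$, and dominated convergence yields
$$
m_{R,\phi}(y)=\lim_{s\uparrow1}\sum_{k\ge1}b_ks^km_{kR}(y).
$$
Finally, $\sum_{k\ge1}b_k=1$ because $\kappa$ tends to zero at infinity. ∎

**Example 1 (Haar wavelet and spline integral theorems).** The function $\phi_{\rm Haar}$ of Ho and Walker is the odd triangular wave, and $\phi_{\rm spline}$ is the odd function proportional to $x(\pi-x)$ on $(0,\pi)$. Their coefficients are $O(k^{-2})$ and $O(k^{-3})$, and $q=1$. For every univariate density, each therefore has the same convergence set and the same order of bias as the sine, up to null sets.

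**Example 2 (Sawtooth integral theorem).** Let $\phi(x)=x/(2\pi\log2)$ on $(-\pi,\pi)$. Then $b_k=(-1)^{k+1}/(k\log2)$ for $k\ge1$. This integral theorem never improves on Fourier's outside a null set. It fails almost everywhere for some density which the sine recovers almost everywhere.

## 3 Multivariate Integral Theorems

Although the kernel in (2) is a product, the univariate comparisons do not extend to higher dimensions.

**Theorem 3.** *Let $d\ge2$ and let $\phi$ be regular.*

*(a) Unless $\phi(x)=\sin(qx)/\pi$ almost everywhere, there is a probability density $m$ such that, almost everywhere on $\mathbb R^d$, $m_R\to m$ and $\limsup_R|m_{R,\phi}|=\infty$.*

*(b) Suppose $\phi$ is continuous and piecewise polynomial, with finitely many knots per period, all at rational multiples of $\pi$. Then there is a probability density $m$ such that, almost everywhere on $\mathbb R^d$, $m_{R,\phi}\to m$ and $\limsup_R|m_R|=\infty$.*

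Both parts apply to $\phi_{\rm Haar}$ and $\phi_{\rm spline}$. These integral theorems are therefore almost everywhere equivalent to Fourier's when $d=1$, and incomparable with it when $d\ge2$.

The proof is in the Appendix. The idea for (b) is that convolving a spline with a high derivative of a narrow bump gives a function supported near the knots, while convolving the sine with it gives a sinusoid. So for one value of $R$, a spline can confine to a small set an error which the sine spreads everywhere. In one dimension this small set moves as $R$ varies. In two dimensions, we use the first coordinate to select the values of $R$ that matter and the second to confine the error.

## 4 Discussion

We have compared integral theorems on individual functions, without smoothness assumptions. In one dimension the sine is optimal for the order of the bias almost everywhere, which complements its optimality for the variance criterion of Ho and Walker. In higher dimensions, other cyclic functions recover densities which the sine cannot.

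Two questions are left open. First, we do not know whether Theorem 1 holds when $K$ is only locally integrable, since the proof uses Plancherel's theorem. Second, Theorem 3(b) gives only a sufficient condition. It would be of interest to characterize the cyclic functions which can beat the sine when $d\ge2$.

## 5 Appendix

Constants $C$ may differ between occurrences. We write $V(g)$ for the total variation of $g$.

### 5.1 Proof of Theorem 1

Here constants depend only on $\phi$. Replace $K(x)$ by $K(x/q)/q$ and $\varepsilon(R)$ by $\varepsilon(R/q)$, keeping the same names. Put $K_R(x)=RK(Rx)$ and $u_R=K_R*m=m_{R/q,\phi}$. Now $\kappa$ has steps of length $1/q$. With $b=b_q\neq0$, it equals $1$ on $(-1,1)$, $1-b$ on $(1,1+1/q)$, and $1-\bar b$ on $(-1-1/q,-1)$.

For positive rationals $\lambda$ and $R_0$, consider the measurable set
$$
E=\{y:\ |u_R(y)-m(y)|\le\lambda\varepsilon(R)\text{ for almost every }R\ge R_0\}.
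$$
Almost every $y\in E$ is a point of density of $E$ at which the Hardy–Littlewood maximal function of $m$ has a finite value $A$. Fix such a point and translate it to $0$. It suffices to prove
$$
|m_R(0)-m(0)|\le C\lambda\varepsilon(R)\quad\text{for all large }R. \tag{4}
$$

**Step 1: a finite quantity.** Let $\Lambda(g)=(2\pi)^{-1}\int g(\xi)\widehat m(\xi)\,d\xi$. For $g\in C_c^\infty$ we have $|\check g(t)|\le C(\|g\|_1+\|g''\|_1)/(1+t^2)$, and hence
$$
|\Lambda(g(\cdot/r))|\le CA(\|g\|_1+\|g''\|_1),\qquad r>0. \tag{5}
$$
Let $\mathcal G_r$ be the set of smooth functions supported in $[r,3r]$ or in $[-3r,-r]$. For $0<\sigma<1/4$, define the dilation invariant norm
$$
\|g\|_\sigma=V(g)+\sigma V(\xi g').
$$
For $\eta>0$ and $R_1\ge R_0$, put
$$
N=\sup\left\{\frac{|\Lambda(g)|}{\|g\|_\sigma(\varepsilon(r)+\eta)}:\ r\ge R_1,\ 0\ne g\in\mathcal G_r\right\}.
$$
By (5), $N\le CA/(\sigma\eta)<\infty$. We shall bound $N$ by a constant plus a fraction of itself. This use of a regularized maximal quantity is familiar from Fefferman and Stein (1972).

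**Step 2: averaging in $R$.** Let $g$ be smooth and supported in $[1,1+1/(2q)]$, and let $r\ge R_1$. Set
$$
v=\int g'(\rho)\,u_{\rho r}\,d\rho,\qquad G(\xi)=\int g'(\rho)\,\kappa(\xi/\rho)\,d\rho .
$$
Then $v\in L^2$ and $\widehat v=G(\cdot/r)\widehat m$. Since $\int g'=0$, we may subtract $m$ from $u_{\rho r}$, so
$$
|v|\le\lambda\varepsilon(r)V(g)\quad\text{almost everywhere on }E. \tag{6}
$$
From the values of $\kappa$, we have $G(\xi)=-b\,g(\xi)$ and $G(-\xi)=-\bar b\,g(\xi)$ for $0\le\xi<1+1/q$. In particular $G=0$ on $[-1,1]$. The substitution $\rho=|\xi|s$ shows that $G$ is smooth and that
$$
\xi G'(\xi)=\int(\rho g'(\rho))'\,\kappa(\xi/\rho)\,d\rho. \tag{7}
$$

Fix $\theta\in C_c^\infty((0,1+1/q))$ equal to $1$ on $[1,1+1/(2q)]$. Define
$$
F(t)=\check\theta(-t)\,v(t/r),\qquad G_a(\xi)=G(\xi)\theta(\xi-a).
$$
Parseval's formula gives
$$
\widehat F(a)=\Lambda(G_a(\cdot/r)),\qquad\text{and so}\qquad\int F=-b\,\Lambda(g(\cdot/r)). \tag{8}
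$$

**Step 3: a weighted bound for $F$.** For $1\le\rho\le3/2$, let $\gamma(a,\rho)$ be the supremum of $|\kappa(\xi/\rho)|$ over $a<\xi<a+2$. This interval meets at most $C$ steps of $\kappa(\cdot/\rho)$, so the variation there is at most $C\gamma(a,\rho)$. The heights of the steps are square summable, so
$$
\sup_\rho\|\gamma(\cdot,\rho)\|_2\le C,\qquad \tau(\sigma):=\sup_\rho\|\gamma(\cdot,\rho)\|_{L^2(|a|>1/\sigma)}\to0\quad\text{as }\sigma\to0 .
$$
Put
$$
\Gamma(a)=\int\big(|g'(\rho)|+\sigma|(\rho g'(\rho))'|\big)\gamma(a,\rho)\,d\rho .
$$
Minkowski's inequality gives $\|\Gamma\|_2\le C\|g\|_\sigma$ and $\|\Gamma\|_{L^2(|a|>1/\sigma)}\le\tau(\sigma)\|g\|_\sigma$. By (7), both $G$ and $\sigma\xi G'$ have supremum and variation at most $C\Gamma(a)$ on $(a,a+2)$.

Suppose first that $|a|\le1/\sigma$. Then $\sigma\xi$ is bounded on $(a,a+2)$, and the product rule gives $\|G_a\|_\sigma\le C\Gamma(a)$. The support of $G_a$ lies in $(a,a+2)\setminus(-1,1)$, so $G_a\in\mathcal G_s$ for some $s\ge1$. As $\varepsilon$ is non-increasing,
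$$
|\widehat F(a)|\le CN(\varepsilon(r)+\eta)\Gamma(a).
$$

Suppose next that $|a|>1/\sigma$. Then $1/(\sigma\xi)$ is monotone and bounded by $2$ in modulus on $(a,a+2)$. Hence $G'$ also has supremum and variation at most $C\Gamma(a)$ there. Thus $\|G_a\|_1+\|G_a''\|_1\le C\Gamma(a)$, and (5) gives
$$
|\widehat F(a)|\le CA\,\Gamma(a).
$$

The same two bounds hold for the derivative of $\widehat F$, for which $\theta$ is replaced by $-\theta'$. By Plancherel's theorem,
$$
\Big(\int(1+t^2)|F(t)|^2dt\Big)^{1/2}\le C\|g\|_\sigma\big\{N(\varepsilon(r)+\eta)+A\tau(\sigma)\big\}. \tag{9}
$$

**Step 4: absorption.** Let $\Delta(r)^2=\int_{t/r\notin E}(1+t^2)^{-1}dt$. This is at most $\pi$, and it tends to zero as $r\to\infty$ because $0$ is a point of density. In (8), use (6) where $t/r\in E$, and use the Cauchy–Schwarz inequality and (9) elsewhere. We get
$$
|\Lambda(g(\cdot/r))|\le C\|g\|_\sigma\Big[\lambda\varepsilon(r)+\Delta(r)\big\{N(\varepsilon(r)+\eta)+A\tau(\sigma)\big\}\Big].
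$$
Reflecting $\theta$ gives the same bound for $\Lambda(g(-\cdot/r))$.

By a fixed smooth partition of unity, every $p\in\mathcal G_r$ is a sum of at most $C$ functions $g_i(\pm\cdot/r_i)$ of this form, with $r_i\ge r$ and $\|g_i\|_\sigma\le C\|p\|_\sigma$. Therefore, whenever $A\tau(\sigma)\le\lambda\eta$,
$$
N\le C\lambda+CN\sup_{r\ge R_1}\Delta(r).
$$
Choose $R_1$, independently of $\sigma$ and $\eta$, so that the last term is at most $N/2$. Since $N$ is finite, $N\le C\lambda$. Letting $\sigma\to0$ and then $\eta\to0$, we obtain
$$
|\Lambda(g)|\le C\lambda\varepsilon(r)V(g),\qquad g\in\mathcal G_r,\quad r\ge R_1. \tag{10}
$$
One-sided mollification extends (10) to functions of bounded variation supported in $[r,2r]$ or $[-2r,-r]$.

**Step 5: return to $m(0)$.** Fix a smooth probability density $\omega$ supported in $[1,2]$, and put $W=\int\omega(\rho)K_\rho\,d\rho$. Then $\widehat W=1$ on $[-1,1]$. The Cauchy–Schwarz inequality and the analogue of (7) give
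$$
\int\omega(\rho)|K_\rho(x)|\,d\rho\le C|x|^{-1/2},\qquad|\widehat W(\xi)|+|\xi\widehat W'(\xi)|\le C|\xi|^{-1/2}. \tag{11}
$$
Let $\zeta\in C_c^\infty$ equal $1$ on $[-1,1]$. For $J\ge1$, let $W^J$ be the inverse transform of $\widehat W\zeta(\cdot/J)$. By (11), the function $\widehat W\zeta(\cdot/J)-1_{[-1,1]}$ is a finite sum of pieces supported on $\pm[2^j,2^{j+1}]$, $j\ge0$, with variation at most $C2^{-j/2}$. Applying (10) to their dilates gives
$$
\Big|\int RW^J(-Rx)m(x)\,dx-m_R(0)\Big|\le C\lambda\varepsilon(R),\qquad R\ge R_1 .
$$
As $J\to\infty$, $W^J\to W$ almost everywhere. Moreover $|W^J|$ is bounded by a multiple of the maximal function of $W$, and hence by $C|x|^{-1/2}$. Also $\int|x|^{-1/2}|m(x)|dx<\infty$, since $A<\infty$ and $m\in L^1$. Dominated convergence and Fubini's theorem now give
$$
\Big|\int\omega(\rho)u_{\rho R}(0)\,d\rho-m_R(0)\Big|\le C\lambda\varepsilon(R).
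$$
Because $0\in E$, the integral is within $\lambda\varepsilon(R)$ of $m(0)$. This proves (4). ∎

### 5.2 Tools for the counterexamples

The following lemma uses a standard randomization, as in Stein (1961).

**Lemma 1.** *Let $\psi_1,\psi_2$ be regular. Suppose that for every integer $L\geq1$ and every $\delta>0$ there is a non-negative $f\in C_c^\infty(\mathbb R^d)$ with $\|f\|_1\le\delta$ such that*
$$
\sup_R|f_{R,\psi_1}|\le\delta,\qquad\sup_R|f_{R,\psi_2}|\ge1/\delta
$$
*on $[-L,L]^d$ outside a set of measure at most $\delta$. Then some probability density $m$ satisfies $m_{R,\psi_1}\to m$ and $\limsup_R|m_{R,\psi_2}|=\infty$ almost everywhere.*

*Proof.* Take $f_n$ with $L=n$ and $\delta=2^{-n}$. Put $m=\sum\omega_nf_n$, where the $\omega_n$ are independent and uniform on $\{1,3\}$. For fixed $R$ the kernels are bounded, so (2) can be computed term by term. Each $(f_n)_{R,\psi_i}$ is bounded in $R$ and tends to $f_n$, because the corresponding $\kappa$ is bounded and equals $1$ near zero.

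By the Borel–Cantelli lemma, almost every $y$ satisfies both inequalities for all large $n$. At such a point the series for $m_{R,\psi_1}(y)$ converges uniformly in $R$, so its limit is $m(y)$.

Next choose $R_n$ with $|(f_n)_{R_n,\psi_2}(y)|\ge2^{n-1}$. Given the other coefficients, at least one value of $\omega_n$ makes $|m_{R_n,\psi_2}(y)|\ge2^{n-1}$. Hence $\sup_R|m_{R,\psi_2}(y)|=\infty$ with probability at least $1/2$, and so with probability one by the zero–one law. By Fubini's theorem, one choice of coefficients works for almost every $y$. Since $|m_{R,\psi_2}|\le CR^d$, the upper limit is infinite too. Finally, normalize $m$. ∎

We also use Fejér's lemma: if $\Psi$ is bounded and cyclic with mean $\overline\Psi$, and $g\in L^1$, then $\int g(x)\Psi(Tx)dx\to\overline\Psi\int g$ as $T\to\infty$. The convergence is uniform for $\|\Psi\|_\infty\le1$ and $g$ in a compact subset of $L^1$, by approximation of $g$ with step functions.

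Both constructions start from a comb. Fix an integer $L\ge1$ and $0<\delta<1/8$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-L-2,L+2]$. Take a smooth $1$-periodic $\beta\ge0$, of mean one, supported within distance $\delta$ of $\mathbb Z$. For a large integer $n$, put
$$
w(x)=\chi(x)\beta(nx),\qquad Y=\{y\in[-L,L]:\operatorname{dist}(ny,\mathbb Z)\ge2\delta\}.
$$
Then $[-L,L]\setminus Y$ has measure $8L\delta$. For $y\in Y$, let $z(y)$ be the first point of $(\mathbb Z+\frac12)/n$ in $[y,\infty)$. With $C$ independent of $n$,
$$
\|w\|_1+\|\widehat w\|_1\le C,\qquad\int\frac{w(x)}{|x-y|}dx\le C\log n,\qquad\int_{z(y)}^\infty\frac{w(x)}{x-y}dx\ge\log n-1. \tag{12}
$$
The first bound follows from the Fourier series of $\beta$. The second holds because $w$ is bounded and vanishes within $\delta/n$ of $y$. For the third, the $l$th tooth to the right of $z(y)$ has mass $1/n$ and lies within $(l+1)/n$ of $y$, for $1\le l\le n$.

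### 5.3 Proof of Theorem 2(ii)

We multiply the comb by a Riesz product. Constants here depend only on $L$ and $\delta$. For a large integer $N$, put $B=\sum_{k=1}^N|b_k|$ and
$$
P(s)=\frac1N\sum_{k=1}^N\operatorname{sgn}(b_k)\sin ks,\qquad Q(t)=\frac1{2\pi}\int_0^{2\pi}\phi(t-s)P(s)\,ds .
$$
Then $|P|\le1$, and the Fourier coefficients of $P$ have modulus at most $1/(2N)$. Since $Q(0)=-B/(2\pi N)$, we have $|Q|\ge B/(7N)$ on a fraction $p>0$ of the period.

Choose $J_0$ with $2L(1-p/2)^{J_0}\le\delta$. List the finitely many points $z(y)$, $y\in Y$, each repeated $J_0$ times, as $z_1,\dots,z_J$. Define
$$
f_0=w,\qquad f_j(x)=f_{j-1}(x)\{1+1_{x>z_j}P(R_jx)\},
$$
where $R_1,R_2,\dots$ will be chosen in turn. Each $f_j$ is non-negative, and it is smooth because $w$ vanishes near every $z_j$. The functions $f_j^y(x)=f_j(x)/(y-x)$, $y\in Y$, form a compact subset of $L^1$.

With the earlier frequencies fixed, the following hold as $R_j\to\infty$, uniformly in $y\in Y$.

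1. The quantities $\|f_j\|_1$, $\|f_j^y\|_1$, $\int_{z_i}^\infty f_j^y$ for all $i$, and $(f_j)_{R_i,\phi}(y)$ for $i<j$, differ by $o(1)$ from their values for $f_{j-1}$.
2. We have $(f_j)_{R_j,\phi}(y)=Q(R_jy)\int_{z_j}^\infty f_{j-1}^y+o(1)$.
3. With $D_j=\|\widehat{f_j^y}-\widehat{f_0^y}\|_\infty$, we have $D_j\le\max\{D_{j-1},\|f_{j-1}^y\|_1/(2N)\}+o(1)$.

Statement 1 follows from positivity and Fejér's lemma. Statement 2 is Fejér's lemma for $\Psi(s)=\phi(R_jy-s)$ and $\Psi(s)=\phi(R_jy-s)P(s)$. For statement 3, the transform of $f_j^y-f_{j-1}^y$ is a combination of translates of the transform of $1_{x>z_j}f_{j-1}^y$, by distinct non-zero multiples of $R_j$. Its coefficients have modulus at most $1/(2N)$. By the Riemann–Lebesgue lemma, these translates separate from one another and from $\widehat{f_{j-1}^y}-\widehat{f_0^y}$.

Call $y\in Y$ *captured* at stage $j$ if $z(y)=z_j$ and $|Q(R_jy)|\ge B/(7N)$. Choose $R_j$ so large that each error above is at most $1/J$. By Fejér's lemma, we may also require stage $j$ to capture at least a fraction $p/2$ of the previously uncaptured points with $z(y)=z_j$. The points of $Y$ which are never captured then have measure at most $\delta$.

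For $y\in Y$ we have $|(f_J)_R(y)-w_R(y)|\le D_J/\pi$. Hence (12) gives, at every captured point,
$$
\sup_R|(f_J)_R(y)|\le C+\frac{C\log n}N,\qquad\sup_R|(f_J)_{R,\phi}(y)|\ge\frac B{7N}(\log n-2)-1 .
$$
Also $\|f_J\|_1\le C$. Put $f=Nf_J/(\sqrt B\log n)$. As $n\to\infty$ its mass tends to zero, and the two bounds become $C/\sqrt B+o(1)$ and $\sqrt B/7-o(1)$. Since $B\to\infty$ with $N$ and $\delta$ is arbitrary, Lemma 1 completes the proof. ∎

### 5.4 Proof of Theorem 3

If $\sum|b_k|=\infty$, part (a) follows on multiplying the density from Theorem 2(ii) by a Gaussian density in the other variables. In part (b) we have $b_k=O(k^{-2})$. So assume $\sum|b_k|<\infty$, and take $d=2$ at first.

**Step 1: notation.** Let $\psi$ denote either $\phi$ or $\sin(\cdot)/\pi$, and write $a_k$ for its coefficients in the sense of Section 2.1. Let $H_s$ be the operator with Fourier multiplier $-i\operatorname{sgn}(\xi-s)$, so that $H_0$ is the Hilbert transform. For $g\in C_c^\infty(\mathbb R)$,
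$$
g_{R,\psi}=\frac1{2i}\sum_{k\ne0}a_kH_{kR}g,\qquad H_s(e^{i\omega\cdot}g)(y)=e^{i\omega y}H_{s-\omega}g(y). \tag{13}
$$
Moreover $|H_sg|\le\|\widehat g\|_1$, and $H_sg\to\pm ig$ uniformly as $s\to\pm\infty$. In particular, $H_sg\to0$ uniformly on the zero set of $g$.

**Step 2: the construction.** We choose a positive integer $\alpha$ and a smooth real cyclic function $P(t)=\sum_lP_le^{ilt}$ with $|P|\le1$.

In case (a), take distinct positive integers $\alpha,\alpha'$ with $b_\alpha b_{\alpha'}\ne0$, and let $P(t)=\cos\alpha't$.

In case (b), take $\alpha=1$. Choose integers $r,D$ such that the pieces of $\phi$ have degree less than $r$ and its knots lie in $(2\pi/D)\mathbb Z$. Take a non-zero, non-negative smooth cyclic function supported within $\delta/D$ of $2\pi\mathbb Z$, and let $P$ be its $r$th derivative, scaled so that $\|P\|_\infty=1$. Then $P_1\ne0$. For every $k\ge1$, the function
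$$
\frac1k\sum_{j=0}^{k-1}\phi\Big(\frac{t+2\pi j}k\Big)=\frac1{2\pi i}\sum_lb_{kl}e^{ilt}
$$
is again piecewise polynomial of degree less than $r$, with knots in $(2\pi/D)\mathbb Z$. Convolving it with $P$ and integrating by parts gives
$$
\sum_lb_{kl}P_le^{ilt}=0\quad\text{for all }k\ge1,\quad\text{if }\operatorname{dist}\big(t,(2\pi/D)\mathbb Z\big)>\delta/D. \tag{14}
$$

In both cases, split the comb into its teeth, $w=\sum_{j=1}^Jw_j$. Let $\nu\ge0$ be a smooth cyclic function of mean one, supported within distance $\eta$ of $2\pi\mathbb Z$. Put $v_j(x)=\chi(x)\nu(T^jx)$ and
$$
f^0(x)=\sum_{j=1}^Jw_j(x_1)v_j(x_2),\qquad f^1(x)=f^0(x)\cos(\alpha\Omega x_1)P(\Omega x_2),\qquad f=f^0+f^1 .
$$
We choose, in this order, $n$ large, $\eta$ small, $T$ large and $\Omega$ large. Constants $c,C$ are independent of these four parameters. We have $f\ge0$ and $\|f\|_1\le C$.

Let $Y'$ be the subset of $[-L,L]$ on which all the $v_j$ vanish. For small $\eta$, its complement in $[-L,L]$ has measure at most $\delta$ for all $T\ge1$. The pointwise estimates below are for $y\in Y\times Y'$.

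**Step 3: the term $f^0$.** Let $\tilde\nu$ be the periodic conjugate function of $\nu$. Expanding $\nu$ in its Fourier series and using (13), we find that $H_sv_j$ is bounded uniformly in $s$ and $T$, and that
$$
H_sv_j(y_2)=H_s\chi(y_2)+\tilde\nu(T^jy_2)+o(1)\quad\text{as }T\to\infty, \tag{15}
$$
uniformly for $|y_2|\le L$ and bounded $s$.

Since $\sum_{k\ne0}a_k=0$, it follows that $(v_j)_{R,\psi}=\chi_{R,\psi}+o(1)$ uniformly for bounded $R$. For large $R$, the factor $(w_j)_{R,\psi}$ is uniformly small on $Y$. Thus $f^0_{R,\psi}(y)-w_{R,\psi}(y_1)\chi_{R,\psi}(y_2)\to0$ as $T\to\infty$, uniformly in $R$ and $y$. By (12), for large $T$ and both choices of $\psi$,
$$
\sup_R|f^0_{R,\psi}(y)|\le C. \tag{16}
$$

**Step 4: the upper bound.** By (13),
$$
f^1_{R,\psi}(y)=-\frac18\sum_{j,\pm}\ \sum_{k,k',l}a_ka_{k'}P_l\,e^{i\Omega(\pm\alpha y_1+ly_2)}\,H_{kR\mp\alpha\Omega}w_j(y_1)\,H_{k'R-l\Omega}v_j(y_2). \tag{17}
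$$
This series has a summable majorant independent of $R$, $\Omega$ and $y$. Since $w_j(y_1)=v_j(y_2)=0$, a term is small whenever either subscript of $H$ is large in modulus. Observe that
$$
k'(kR\mp\alpha\Omega)-k(k'R-l\Omega)=(kl\mp\alpha k')\Omega .
$$
Hence, as $\Omega\to\infty$, a term tends to zero uniformly in $R$ and $y$ unless $\pm k>0$ and $kl=\pm\alpha k'$.

In case (a), take $\psi$ to be the sine. Then $|k|=|k'|=1$ and $|l|=\alpha'\ne\alpha$, so no term survives. Together with (16), this gives $\sup_R|f_R(y)|\le C$.

In case (b), take $\psi=\phi$. The surviving terms have $\pm k>0$ and $k'=|k|l$. Writing $s=|k|R-\Omega$, we obtain
$$
\sup_R|f^1_{R,\phi}(y)|\le C\sup_{k\ge1,\ s\in\mathbb R,\ \pm}\Big|\sum_jH_{\pm s}w_j(y_1)\sum_lb_{kl}P_le^{il\Omega y_2}H_{ls}v_j(y_2)\Big|+o(1).
$$
Replace $H_{ls}v_j(y_2)$ here by $H_{ls}\chi(y_2)+\tilde\nu(T^jy_2)$. The error tends to zero as $T\to\infty$, uniformly in $k,s,\Omega,y$. For bounded $s$ this follows from (15) and $\sum|P_l|<\infty$. For large $|s|$ it follows from the smallness of $H_{\pm s}w_j(y_1)$.

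By (14), the contribution of $\tilde\nu$ vanishes unless $\Omega y_2$ lies within $\delta/D$ of $(2\pi/D)\mathbb Z$. For large $\Omega$, this excludes a set of $y_2$ of measure at most $L\delta$, and that set does not depend on $R$. In the contribution of $\chi$, the sum over $j$ is $H_{\pm s}w(y_1)$, which is bounded by (12). Thus $\sup_R|f_{R,\phi}(y)|\le C$ off the excluded set.

**Step 5: the lower bound.** Now take $\psi=\phi$ in case (a) and the sine in case (b). At $R=\Omega$, only the terms of (17) with $k=\pm\alpha$ and $k'=l$ survive. Therefore
$$
f^1_{\Omega,\psi}(y)=U_1(\Omega y_1)U_2(\Omega y_2)\sum_jH_0w_j(y_1)H_0v_j(y_2)+o(1),
$$
where
$$
U_1(t)=\frac{a_\alpha}2\sin\alpha t,\qquad U_2(t)=\frac1{2i}\sum_la_lP_le^{ilt}.
$$
In both cases $U_1$ and $U_2$ are non-zero sinusoids. Hence $|U_1(\Omega y_1)U_2(\Omega y_2)|\ge c$ on $[-L,L]^2$ outside a set of measure $\delta$.

The remaining sum is the double Hilbert transform of $f^0$. That this transform can be large in measure is the phenomenon behind the divergence in measure of multiple Fourier series (Konyagin, 1988). We check it directly. By (12) and (15), for large $T$ the sum differs by at most $C$ from
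$$
Z(y)=\sum_jH_0w_j(y_1)\,\tilde\nu(T^jy_2).
$$
Fix $y_1\in Y$ and let $y_2$ be uniform on $[-L,L]$. By Weyl's criterion, as $T\to\infty$ the angles $T^jy_2$ converge jointly in law to independent uniform angles. As $\eta\to0$, we have $\tilde\nu(t)\to\cot(t/2)$ for $t\notin2\pi\mathbb Z$, and $\cot(t/2)$ is standard Cauchy for uniform $t$. The iterated limit law of $Z$ is therefore centered Cauchy, with scale
$$
\sum_j|H_0w_j(y_1)|=\frac1\pi\int\frac{w(x)}{|x-y_1|}\,dx\ge\frac{\log n-1}\pi .
$$
The portmanteau theorem and Fatou's lemma give
$$
\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \big|\{y\in Y\times[-L,L]:|Z(y)|\le\sqrt{\log n}\}\big|\le\frac C{\sqrt{\log n}} ,
$$
which is less than $\delta$ for large $n$. Using (16), we conclude that $|f_{\Omega,\psi}(y)|\ge c\sqrt{\log n}-C$ off the excluded sets.

**Step 6: conclusion.** The sets removed from $[-L,L]^2$ have total measure at most $\delta$ times a constant depending only on $L$. Off them, one integral theorem gives values at most $C$ in modulus for all $R$, while the other reaches $c\sqrt{\log n}-C$. Dividing $f$ by $(\log n)^{1/4}$ verifies the hypothesis of Lemma 1, since $\delta$ is arbitrary.

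For $d>2$, multiply $f$ by $\chi(x_3)\cdots\chi(x_d)$. The same conclusions hold, because $\chi_{R,\psi}$ is uniformly bounded and $\chi_{\Omega,\psi}\to1$ uniformly on $[-L,L]$. ∎
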